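\documentclass{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\title{Event complexity of PDMP samplers on smooth i.i.d.\ targets: a sharp $d^{1/(4s+2)}$ rate for target-blind samplers, and a polylogarithmic local sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\maketitle

\begin{abstract}
Chevallier proved that Piecewise Deterministic Markov Process (PDMP) samplers with a coordinatewise structure need $\Omega(\sqrt d)$ events per effectively independent sample on i.i.d.\ targets. He conjectured the same bound for every sampler with a target-independent flow, continuous paths and a locally defined auxiliary distribution. We disprove this conjecture. Consider i.i.d.\ targets whose marginal potential is strongly convex, with bounded derivatives of orders $2,\dots,s$, and count the events needed in stationarity to bring the strong mixing coefficient below a fixed $\varepsilon<1/4$. When the flow and the auxiliary distribution are both independent of the target, the optimal worst-case complexity is $\Theta(d^{1/(4s+2)})$. This is $\sqrt d$ times the minimax rate of density estimation, and it equals $d^{1/10}$ for $s=2$. When the auxiliary distribution may depend on the current gradient, and the events on the current gradient and Hessian, $\mathcal O(\log^6 d)$ events suffice. Both samplers keep the target invariant at all times. For the first class of samplers, the $\Omega(\sqrt d)$ bound does hold once the coordinates may have different means. Only events are counted: our flows never evaluate the target, but they are not given in closed form.
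\end{abstract}

\section{Introduction}

Markov Chain Monte Carlo (MCMC) algorithms are commonly compared through the growth of their cost on an i.i.d.\ target $\pi=\pi_1^{\otimes d}$. On this benchmark, Random Walk Metropolis needs order $d$ steps \cite{rgg}, the Metropolis-Adjusted Langevin Algorithm $d^{1/3}$ \cite{rr}, and Hamiltonian Monte Carlo $d^{1/4}$ \cite{beskos}. For Piecewise Deterministic Markov Process (PDMP) samplers, such as the Bouncy Particle Sampler (BPS) \cite{bps} and the Zig-Zag process \cite{zz}, the natural unit of cost is the event. BPS uses order $\sqrt d$ events to decorrelate one coordinate \cite{dpbd}, and order $d$ events to decorrelate the log-density of a Gaussian target \cite{bkr,survey}.

Chevallier \cite{chevallier} showed that $\Omega(\sqrt d)$ events are necessary when the flow and the auxiliary distribution are products of $d$ copies of a fixed one-dimensional construction. He attributed this barrier to the invariance of the target at all times. He also conjectured that the product structure is not needed, and suggested exchangeability as a route to a proof.

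We show that exchangeability is what makes the conjecture fail. A single position $x\sim\pi_1^{\otimes d}$ is a sample of size $d$ from $\pi_1$. A fixed vector field can therefore estimate $\pi_1$ from the position and follow the dynamics of the estimate, so that events only have to correct the estimation error. Conversely, we prove that this error must be paid for when neither the flow nor the auxiliary distribution depends on the target. We call such samplers \emph{blind}.

Our results concern marginal potentials that are strongly convex with bounded derivatives of orders $2,\dots,s$, although the upper bounds hold on a larger class. The cost is the number of events, in stationarity, between two $\varepsilon$-independent positions (Definition~\ref{def:complexity}).
\begin{enumerate}
\item The optimal worst-case complexity of blind samplers on these i.i.d.\ targets is $\Theta(d^{1/(4s+2)})$, with no logarithmic gap. Note that $d^{1/(4s+2)}=\sqrt d\cdot d^{-s/(2s+1)}$, and that the second factor is the minimax rate for estimating a density with $s$ derivatives \cite{tsybakov}.
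\item With a gradient-dependent auxiliary distribution, which the conjecture allows, $\mathcal O(\log^6 d)$ events suffice already for $s=2$. No positive power of $d$ is a valid lower bound in that class.
\item Every blind sampler needs $\Omega(\sqrt d)$ events on some Gaussian $\mathcal N(\theta,I_d)$ with $\theta\in\{\pm1\}^d$, whatever the structure of its flow.
\end{enumerate}
The samplers are meant to show which lower bounds can hold. We do not bound the work needed to integrate their flows or to simulate their event times.

Section~\ref{sec:previous} recalls the setting and the closest earlier results. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:algorithm} constructs the samplers and Section~\ref{sec:upper} bounds their complexity. Section~\ref{sec:discussion} discusses what remains open, and the Appendix contains the technical estimates.

\section{Previous work}
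\label{sec:previous}

\subsection{PDMPs for MCMC sampling}

A PDMP sampler for a target $\pi=e^{-U}$ on $\R^d$ is a process $Y_t=(X_t,Z_t)$ on $\R^d\times\mathcal Z$. It follows a vector field $\phi$ between events, which occur at rate $\lambda$ and redraw the state from a kernel $Q$. Its invariant law is $\mu(dx,dz)=\pi(dx)\rho(dz\mid x)$. For a function $f$ of the state, $\dot f$ denotes its derivative along $\phi$.

We use the following standard criterion for invariance. It rests on time reversal \cite{lp}, and a proof is included in Appendix~\ref{app:invariance}.

\begin{lemma}[Invariance]
\label{lem:invariance}
Suppose that the flow preserves a $\sigma$-finite measure $\mathfrak m$ and that $\mu=e^{-\cH}\mathfrak m$ is a probability measure. Suppose that $\cH$ is $C^1$ along the flow and that $D=\dot\cH$ is $\mu$-integrable. Let $\iota$ be an involution that preserves $\mathfrak m$ and $\cH$, with $D\circ\iota=-D$. Then the PDMP with rate $D_+$ and jump map $\iota$, started from $\mu$, does not explode and has law $\mu$ at all times.
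\end{lemma}

\subsection{The $\Omega(\sqrt d)$ bound and the conjecture}

The proof of \cite[Theorem 1]{chevallier} compares three quantities. The mean event rate is at least of order $\sqrt d$, the mean speed is at most of order $\sqrt d$, and independent samples lie at a distance of order $\sqrt d$. The first two estimates use the product structure.

Conjecture 1 of \cite{chevallier} keeps three hypotheses: the flow and the auxiliary space are target-independent, $\rho$ uses only local information on the target, and events do not move the position. It asserts that every such algorithm has complexity $\Omega(\sqrt d)$ for some reasonable marginal $\pi_1$.

\subsection{Surrogate flows}

Following the Hamiltonian flow of an approximate potential and bouncing on the residual force is the principle of the Hamiltonian BPS \cite{vanetti} and of the Boomerang sampler \cite{boomerang}. There the approximation is chosen for the target at hand. The Proximal BPS \cite{proxbps} and reflected proximal dynamics \cite{rpd} use harmonic flows built from a gradient at a reference point. They reach $\tilde{\mathcal O}(d^{1/4})$ queries from a warm start on well-conditioned log-concave targets. Outside the PDMP framework, $d^{\delta}$ queries suffice at constant accuracy for every $\delta>0$ \cite{openai}.

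These query bounds concern general targets and a different cost, and we do not improve them. They do not determine the event complexity in the class of the conjecture. We borrow the residual bounce from \cite{vanetti,boomerang}, and compute the surrogate from the state itself.

\section{Complexity lower bound for blind PDMP sampling algorithms}
\label{sec:lower}

As in \cite{chevallier}, an algorithm is a map $\pi\mapsto(\mathcal Z,\phi,\rho,\lambda,Q)$. All algorithms below satisfy two assumptions.

\begin{assumption}[Target-independent flow]
The space $\mathcal Z$ and the field $\phi$ depend only on $d$. Outside a negligible set, $\phi$ generates a measurable group $(\Phi_t)_{t\in\R}$ along which the position is $C^1$.
\end{assumption}

\begin{assumption}[Local jumps and invariance]
Events do not change $x$, and the process started from $\mu$ has law $\mu$ at all times.
\end{assumption}

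\begin{definition}[Blind and local samplers]
A sampler is \emph{blind} if the kernel $\rho(\cdot\mid x)$ does not depend on $\pi$. It may depend on $x$ in any way, and $\lambda$ and $Q$ may use complete knowledge of $\pi$.

A sampler is \emph{local} if $\rho(\cdot\mid x)$ depends on $(\pi,x)$ only through $\nabla U(x)$, and if $\lambda$ and $Q$ depend on $\pi$ only through $\nabla U$ and $\nabla^2U$ at the current position.
\end{definition}

Local samplers satisfy the hypotheses of the conjecture. BPS and Zig-Zag are both blind and local.

For two random vectors, the strong mixing coefficient is
\[
\alpha(X,X')=\sup_{A,A'}\big|\PP(X\in A,\,X'\in A')-\PP(X\in A)\PP(X'\in A')\big|.
\]
They are called $\varepsilon$-independent when $\alpha\le\varepsilon$, as in \cite{lv}. Since $\alpha\le1/4$ always holds, we fix an arbitrary $\varepsilon\in(0,1/4)$ throughout.

\begin{definition}[Complexity]
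\label{def:complexity}
Start the process from $\mu$, and let $\Lambda$ be the mean number of events per unit time. Then
\[
C_d(\pi)=\Lambda\cdot\inf\{\E\tau:\ \alpha(X_0,X_\tau)\le\varepsilon\},
\]
where $\tau$ ranges over integrable random times independent of the process. We set $C_d=\infty$ if $\Lambda=\infty$ or if there is no such $\tau$.
\end{definition}

\begin{remark}[The distance criterion]
\label{rem:distance}
In \cite{chevallier}, samples count as independent when their average consecutive distance equals that of independent draws. The proof there only uses that this distance is $\Omega(\sqrt d)$. This also follows from $\varepsilon$-independence, by the argument of Lemma~\ref{lem:spread}, so that theorem holds for Definition~\ref{def:complexity}. We prefer $\varepsilon$-independence because, to leading order, the distance cannot tell a fresh sample from a random permutation of the previous one. Appendix~\ref{app:distance} shows that our upper bounds also hold for the distance criterion. The lower bounds are for Definition~\ref{def:complexity}.
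\end{remark}

For an integer $s\ge2$ and $\kappa>1$, let $\cU_s(\kappa)$ be the set of densities $\pi_1=e^{-u}$ on $\R$ with $u\in C^s$ and
\[
\kappa^{-1}\le u''\le\kappa,\qquad |u^{(j)}|\le\kappa\quad(3\le j\le s).
\]

\subsection{Preliminary results}

We keep the comparison of speed and distance from \cite{chevallier}, but apply it to an estimator of the target in place of the position. Write $\|\cdot\|_{\rm var}$ for the total mass of a signed measure, and put
\[
\Lambda^*(\pi)=\sup_{t>0}\frac{\|\mu-\mu\circ\Phi_t^{-1}\|_{\rm var}}{2t}.
\]
We have $Y_t=\Phi_t(Y_0)$ unless an event occurs in $(0,t]$, and $Y_t\sim\mu$. Hence $\Lambda^*\le\Lambda$.

\begin{proposition}[The event rate bounds the speed of the Bayes estimator]
\label{prop:speed}
Consider targets $\pi_\theta(x)=\pi_*(x)e^{\theta\cdot S(x)}$, $\theta\in\{\pm1\}^m$, where $\pi_*>0$ and $S$ is $C^1$. Let $\hat\theta_j=\tanh S_j$. For every blind sampler there is a $\theta$ such that
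\[
\E_{\mu_\theta}\|\dot{\hat\theta}\|\le12\,\Lambda^*(\pi_\theta).
\]
\end{proposition}

\begin{proof}
Let $\bar\mu$ and $\bar\Lambda$ be the averages of $\mu_\theta$ and $\Lambda^*(\pi_\theta)$ over $\theta$. We may assume $\bar\Lambda<\infty$. Draw $\theta$ uniformly and then $y\sim\mu_\theta$. Since $\rho$ does not depend on $\theta$, the joint law is $\bar\mu(dy)\,p(\theta\mid y)$, where
\[
p(\theta\mid y)=\prod_{j=1}^m\frac{e^{\theta_jS_j(x)}}{2\cosh S_j(x)}.
\]
Applying $\Phi_t$ to $y$ turns this law into $(\bar\mu\circ\Phi_t^{-1})(dy)\,p(\theta\mid\Phi_{-t}y)$. The two joint laws differ by at most $2t\bar\Lambda$, and so do their $y$-marginals. By the triangle inequality,
\[
\int\sum_\theta\big|p(\theta\mid y)-p(\theta\mid\Phi_{-t}y)\big|\,\bar\mu(dy)\le4t\bar\Lambda .
\]
Divide by $t$ and let $t\to0$. Fatou's lemma gives
\begin{equation}
\label{eq:fatou}
\int\sum_\theta p(\theta\mid y)\Big|\sum_j(\theta_j-\hat\theta_j)\dot S_j\Big|\,\bar\mu(dy)\le4\bar\Lambda .
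\end{equation}

Fix $y$ and let $\theta,\theta'$ be independent with law $p(\cdot\mid y)$. The variables $\theta_j-\theta_j'$ are independent and symmetric, and $\E|\theta_j-\theta'_j|=1-\hat\theta_j^2$. Khintchine's inequality states that $\E|\sum_j\pm c_j|\ge\|c\|/\sqrt2$ for independent uniform signs \cite{szarek}. Together with Jensen's inequality, it yields
\begin{align*}
\E\Big|\sum_j(\theta_j-\hat\theta_j)\dot S_j\Big|
&\ge\frac12\E\Big|\sum_j(\theta_j-\theta'_j)\dot S_j\Big|\\
&\ge\frac1{2\sqrt2}\Big(\sum_j(1-\hat\theta_j^2)^2\dot S_j^2\Big)^{1/2}
=\frac{\|\dot{\hat\theta}\|}{2\sqrt2}.
\end{align*}
With \eqref{eq:fatou}, this gives $\E_{\bar\mu}\|\dot{\hat\theta}\|\le12\bar\Lambda$. Both sides are averages over $\theta$, so the inequality holds for at least one $\theta$.
\end{proof}

\begin{lemma}[Distance travelled by the estimator]
\label{lem:spread}
Let $\hat\theta:\R^d\to\R^m$ be $C^1$, with $\E_\mu\|\dot{\hat\theta}\|\le A\Lambda$. Suppose that there are $p>\sqrt\varepsilon$, $c_0>0$ and reals $t_j$ such that
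\begin{equation}
\label{eq:spread}
\pi(\hat\theta_j\le t_j)\ge p,\qquad \pi(\hat\theta_j\ge t_j+c_0)\ge p\qquad(1\le j\le m).
\end{equation}
Then $C_d(\pi)\ge c_0(p^2-\varepsilon)\sqrt m/A$.
\end{lemma}

\begin{proof}
If $\alpha(X_0,X_\tau)\le\varepsilon$, then $\hat\theta_j(X_\tau)-\hat\theta_j(X_0)\ge c_0$ with probability at least $p^2-\varepsilon$. The path of $X$ is continuous and stationary, and $\|\cdot\|_2\ge m^{-1/2}\|\cdot\|_1$ on $\R^m$. Hence
\[
A\Lambda\,\E\tau\ge\E\|\hat\theta(X_\tau)-\hat\theta(X_0)\|\ge c_0(p^2-\varepsilon)\sqrt m.\qedhere
\]
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Lower bounds for blind samplers]
\label{th:lower}
There are $c>0$ and $d_0$, depending only on $(s,\kappa,\varepsilon)$, such that every blind sampler satisfies the following.
\begin{enumerate}
\item[(i)] For $d\ge d_0$, some $\theta\in\{\pm1\}^d$ has $C_d(\mathcal N(\theta,I_d))\ge c\sqrt d$.
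\item[(ii)] For $d\ge d_0$, some $\pi_1\in\cU_s(\kappa)$ has $C_d(\pi_1^{\otimes d})\ge c\,d^{1/(4s+2)}$.
\item[(iii)] Suppose that $\Lambda<\infty$ for all i.i.d.\ targets with marginal in $\cU_s(\kappa)$, and let $c_d\to0$. Then a single $\pi_1\in\cU_s(\kappa)$ has $C_d(\pi_1^{\otimes d})\ge c_d\,d^{1/(4s+2)}$ for infinitely many $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $p\in(\sqrt\varepsilon,1/2)$. For (i), take $m=d$ and $S(x)=x$. Each $S_j$ has law $\mathcal N(\pm1,1)$, so \eqref{eq:spread} holds with a constant $c_0$. Proposition~\ref{prop:speed} and Lemma~\ref{lem:spread} conclude.

For (ii), we use Assouad's hypercube of densities \cite{tsybakov}. Let $\nu$ be a positive $C^s$ density, and let $\psi\in C_c^\infty(0,1)$ be non-zero with $\int\psi=0$. For a small fixed $\delta>0$ and $m=\lceil d^{1/(2s+1)}\rceil$, set
\[
\psi_j(x)=\frac{\delta\,m^{-s}\,\psi(mx-j+1)}{\nu(x)},\qquad
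\nu_\theta=\nu\Big(1+\sum_{j=1}^m\theta_j\psi_j\Big).
\]
The $\psi_j$ have disjoint supports in $(0,1)$. Each $\nu_\theta$ is a probability density, and $\|\log(\nu_\theta/\nu)\|_{C^s}\le C(\nu)\delta$ uniformly in $m$. For $\theta_j=\pm1$,
\[
\log(1+\theta_j\psi_j)=\theta_j\operatorname{artanh}\psi_j+\tfrac12\log(1-\psi_j^2).
\]
So the targets $\nu_\theta^{\otimes d}$ have the form required by Proposition~\ref{prop:speed}, with $S_j(x)=\sum_i\operatorname{artanh}\psi_j(x_i)$.

Under $\nu_\theta^{\otimes d}$, the $d$ terms of $S_j$ are i.i.d.\ and bounded by $Cm^{-s}$. Their second moment is of exact order $m^{-2s-1}\asymp1/d$. Their mean is $\mathcal O(1/d)$, because $\int\psi_j\nu=0$. Thus $S_j$ has a bounded mean and a variance between two positive constants. By the Berry--Esseen theorem, its distribution function is within $Cm^{-s}$ of the Gaussian one with the same mean and variance. This gives \eqref{eq:spread} for large $d$, with $c_0$ independent of $d$ and $\theta$. Therefore $C_d(\nu_\theta^{\otimes d})\ge c\sqrt m$ for some $\theta$.

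Taking $\nu$ standard Gaussian and $\delta$ small ensures $\nu_\theta\in\cU_s(\kappa)$, which proves (ii). Part (iii) is deferred to Appendix~\ref{app:baire}.
\end{proof}

\section{A PDMP algorithm attaining the lower bound}
\label{sec:algorithm}

We view the coordinates of $x$ as $d$ particles on a line, and alternate between two modes. The \emph{spacing mode} moves the particles without changing their order. The \emph{shuffle mode} changes their order while barely changing the set of occupied points. There are two variants. Variant A is both blind and local, and depends on $s$. Variant B is local. Neither is told $\kappa$, $\varepsilon$ or the location of the target. Throughout, $U(x)=\sum_iu(x_i)$ and $d$ is large.

\subsection{Spacing coordinates}

Write $x_{[1]}>\dots>x_{[d]}$ for the sorted coordinates and $g_k=x_{[k]}-x_{[k+1]}$ for the gaps. With $n=\lfloor d/2\rfloor$, set
\[
w_0=\sqrt d\,x_{[n+1]},\qquad w_k=\log(k\,g_k)\quad(1\le k\le n).
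\]
The $d-1-n$ gaps below $x_{[n+1]}$ give further coordinates, defined by the same formula applied to $-x$. We write formulas for the upper gaps only. Those for the lower gaps are their mirror images, and norms are taken over all coordinates.

A \emph{chamber} is one of the $d!$ open sets on which the ordering is fixed. On each chamber, $x\mapsto w$ is a diffeomorphism onto $\R^d$. The target has density proportional to $e^{-V(w)}$, where $V=U-\sum_{k\ne0}w_k$. Differentiating gives
\begin{equation}
\label{eq:force}
\partial_kV=e^{w_k}P_k-1,\qquad P_k=\frac1k\sum_{j\le k}u'(x_{[j]}),\qquad \partial_0V=\frac1{\sqrt d}\sum_iu'(x_i).
\end{equation}
The target acts on the gaps only through the averages $P_k$, which vary slowly with $k$. We replace them by estimates $\hat P_k$.

\paragraph{Variant A.} We smooth neighbouring log-spacings, a classical approach to density estimation (see \cite{parzen}). Let $b_k=\lceil k^{2s/(2s+1)}\rceil$, and choose $k_0$ such that $sb_k\le k/2$ for all $k\ge k_0$. Set $\hat P_k=0$ for $k<k_0$. For $k\ge k_0$, with $\gamma$ Euler's constant, set
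\[
\hat P_k=e^{-\gamma-(Kw)_k},\qquad
(Kw)_k=\frac1{b_k}\sum_{r=1}^{b_k}\sum_{i=1}^s(-1)^{i-1}\binom si w_{k-ir}.
\]

\paragraph{Variant B.} The state includes a noisy gradient $\zeta$, with conditional law $\mathcal N(\nabla U(x),I_d)$. We let $\hat P_k$ be the average of $\zeta_i$ over the $k$ highest particles. The mirror image uses $-\zeta$.

\medskip
In both variants the surrogate for $\nabla V$ is
\[
G_k=k\tanh\big(e^{w_k}\hat P_k/k\big)-1,\qquad G_0=0.
\]
It is a smooth bounded function of $w$, or of $(w,\zeta)$, and its formula does not involve the target.

\subsection{The spacing dynamics}

The auxiliary variables are $(v,q)\sim\mathcal N(0,I_{d+1})$, where $q$ is a scalar, together with $\zeta$ in Variant B. Define
\[
(a,W)=\begin{cases}\big(d^{1/(4s+2)},\ V\big)&\text{in Variant A},\\[2pt]
\big(1,\ V+\tfrac12\|\zeta-\nabla U(x)\|^2\big)&\text{in Variant B},\end{cases}
\qquad R=\nabla_wW-G.
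\]
The flow keeps $\zeta$ and the chamber fixed, and follows
\[
\dot w=v,\qquad\dot v=-G,\qquad\dot q=a.
\]
It is complete and preserves Lebesgue measure in these coordinates. The energy $\cH=W+(\|v\|^2+q^2)/2$ has derivative $D=v\cdot R+aq$. At rate $D_+$ we apply the reflection
\[
(v,q)\longmapsto(v,q)-\frac{2D}{\|R\|^2+a^2}\,(R,a).
\]

\begin{remark}
The scalar $q$ is there because reflections leave $v-qR/a$ unchanged. This vector keeps its memory through any number of bounces, which is what gives Variant A a mixing time independent of $d$.
\end{remark}

\subsection{The shuffle dynamics}

\paragraph{One swap.} Each particle $i$ carries an angle $\varphi_i$. Let $i,j$ be the particles of ranks $k$ and $k+1$, in either order. Let $c_k$ be their midpoint and $r_k$ the distance from $c_k$ to the nearest other particle. Write $x_i=c_k+r_k\eta$ and $x_j=c_k-r_k\eta$ with $|\eta|<1$, and put $\varphi_{ij}=\varphi_i-\varphi_j$. Keeping $c_k$ and all other particles fixed, consider
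\[
\dot\eta=\sqrt{1-\eta^2}\,\sin\varphi_{ij},\qquad
\dot\varphi_i=-\dot\varphi_j=-\frac{\eta\cos\varphi_{ij}}{2\sqrt{1-\eta^2}}.
\]
This is a rotation of the sphere written in cylindrical coordinates. The field is divergence-free and symmetric in $i$ and $j$. It conserves $\sqrt{1-\eta^2}\cos\varphi_{ij}$, so almost every trajectory stays in $|\eta|<1$ and the pair never meets a third particle. Finally $\ddot\eta=-\eta$, so half a period exchanges $x_i$ and $x_j$ exactly. Let $\Xi_k$ be this field, multiplied by the constant that makes half a period last one unit of time.

\paragraph{One permutation.} A permutation $\omega$ of the ranks can be carried out by adjacent swaps, by bringing the required particles to the ranks $1,d,2,d-1,\dots$ in this order. This gives a sequence $k_1,k_2,\dots$ in which $k$ appears at most $2\bar k$ times, where $\bar k=\min(k,d-k)$.

Let $\beta=\log^3d$. For each $\omega$, fix smooth probability densities $m_1,m_2,\dots$, one per swap, with disjoint supports arranged from left to right in $(0,e^{-\beta})$. This interval is short so that a refreshment rarely interrupts a permutation in progress.

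The auxiliary variables are $\omega$, the angles $\varphi$, a clock $\vartheta\in\R/5\mathbb Z$ and a sign $\sigma$. They are independent and uniform. The flow is
\[
\dot\vartheta=\beta\sigma,\qquad(\dot x,\dot\varphi)=\beta\sigma\sum_lm_l(\vartheta)\,\Xi_{k_l}(x,\varphi).
\]
It does not depend on the target, and it preserves the product of Lebesgue measure and the uniform laws. At rate $(\dot U)_+$ we replace $\sigma$ by $-\sigma$.

\subsection{Algorithm summary}

\begin{algorithm}[htbp]
\caption{Order-statistics PDMP (Variants A and B)}
\label{alg:main}
\textbf{Auxiliary distribution $\rho$:} choose one of the two modes with probability $1/2$, and draw the auxiliary variables of that mode.
\begin{enumerate}
\item \textbf{Spacing mode:} follow the spacing flow, and reflect $(v,q)$ at rate $D_+$.
\item \textbf{Shuffle mode:} follow the shuffle flow, and flip $\sigma$ at rate $(\dot U)_+$. At rate $\beta$, redraw $(\omega,\varphi,\vartheta,\sigma)$.
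\item \textbf{Full refreshment:} in both modes, at rate $1$, redraw the mode and its variables from $\rho(\cdot\mid x)$.
\end{enumerate}
\end{algorithm}

Every reflection, flip and refreshment in Algorithm~\ref{alg:main} counts as an event. The refreshment times and the modes form an autonomous process, which we call the \emph{schedule}. A \emph{period} is the interval between two consecutive refreshments of either kind.

Given the schedule, Lemma~\ref{lem:invariance} applies within each period, and Proposition~\ref{prop:rate} below verifies its integrability condition. Hence $\mu$ is invariant at all times, and $X_t\sim\pi$ even conditionally on the schedule. Both dynamics commute with relabelling of the particles.

\section{Complexity upper bounds}
\label{sec:upper}

\paragraph{Targets.} Convexity is not needed for the upper bounds. Let $\pi_1=e^{-u}$ with $u\in C^s(\R)$, and let $F$ be its distribution function. Define the cumulative hazard $H=-\log(1-F)$ and the function $\chi=\log(H^{-1})'$ on $(0,\infty)$. Then $\chi(h)=u(H^{-1}(h))-h$, so at $x=H^{-1}(h)$,
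\begin{equation}
\label{eq:uchi}
u'=(1+\chi')e^{-\chi},\qquad u''=(\chi''-\chi'-\chi'^2)e^{-2\chi}.
\end{equation}
We write $\pi_1\in\cF_s(L)$ if both $\pi_1$ and its mirror image satisfy
\[
|\chi(1)|\le L,\qquad|\chi'(h)|\le L/h,\qquad|\chi^{(j)}(h)|\le L(1+h^{-j})\quad(2\le j\le s).
\]

\begin{lemma}
\label{lem:class}
$\cU_s(\kappa)\subset\cF_s(L)$ for some $L=L(s,\kappa)$.
\end{lemma}

The proof is in Appendix~\ref{app:class}. For suitable $L$ the class also contains the logistic law, for which $\chi(h)=-\log(1-e^{-h})$. It contains multimodal laws too, since smoothly redistributing mass within a compact interval only changes $L$.

\begin{theorem}[Upper bounds for i.i.d.\ targets]
\label{th:upper}
Let $s\ge2$. There are $C$ and $d_0$, depending only on $(s,L,\varepsilon)$, such that for all $\pi_1\in\cF_s(L)$ and $d\ge d_0$:
\begin{enumerate}
\item[(i)] Variant A satisfies $C_d(\pi_1^{\otimes d})\le C\,d^{1/(4s+2)}$.
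\item[(ii)] Variant B satisfies $C_d(\pi_1^{\otimes d})\le C(\log d)^{10L+6}$.
\end{enumerate}
On $\cU_2(\kappa)$, Variant B satisfies $C_d(\pi_1^{\otimes d})\le C\log^6d$ for $d\ge d_0$, with $C$ and $d_0$ depending only on $(\kappa,\varepsilon)$.
\end{theorem}

Theorems~\ref{th:lower} and~\ref{th:upper} together give, as $d\to\infty$,
\[
\inf_{\text{blind samplers}}\ \sup_{\pi_1\in\cU_s(\kappa)}C_d(\pi_1^{\otimes d})=\Theta\big(d^{1/(4s+2)}\big).
\]

\subsection{Preliminary results}

For a random variable $Z$ under the invariant law and a number $c$, we write $Z\prec c$ if, for every finite $p$, we have $\|Z\|_p\le C_pc$ whenever $d\ge d_p$. Here $C_p$ and $d_p$ depend only on $p$ and on the class of targets, and not on any index. Such bounds can be multiplied, by H\"older's inequality. By Minkowski's inequality they can be summed, and $Z_k\prec c_k$ implies $(\sum Z_k^2)^{1/2}\prec(\sum c_k^2)^{1/2}$. All $o(1)$ terms are uniform over the class.

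Let $h_k=H(x_{[k]})$. These are the order statistics of $d$ standard exponential variables. R\'enyi's representation \cite{renyi} states that
\[
h_k=\sum_{i=k}^d\frac{E_i}{i},\qquad E_1,\dots,E_d\ \text{ i.i.d.\ standard exponential}.
\]
Define $\xi_k=\log E_k$ for $k\le n$, their mirror images for the lower gaps, and $\xi_0=\sqrt d\,\operatorname{logit}F(x_{[n+1]})$. The map $\xi\mapsto w$ is a diffeomorphism of $\R^d$. The coordinates of $\xi$ are independent, because the upper and lower particles are independent given $x_{[n+1]}$. They are also independent of the chamber. We use $\xi$ only in the analysis.

\begin{lemma}[Estimates]
\label{lem:estimates}
Let $\pi_1\in\cF_s(L)$, and let $\|\cdot\|_F$ be the Frobenius norm.
\begin{enumerate}
\item[(a)] The Jacobian $J=\partial w/\partial\xi$ satisfies $\|J\|_{\rm op}+\|J^{-1}\|_{\rm op}+\|\nabla_\xi J\|_F\prec1$.
\item[(b)] In Variant A, $\|R\|+\|\nabla_wR\|_F\prec a$.
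\item[(c)] In Variant B, $\|R\|+\|\nabla V-G\|\prec\varrho_d$ with $\varrho_d=(\log d)^{2L+1/2}$. On $\cU_2(\kappa)$ one can take $\varrho_d=(\log d)^{1/2}$.
\item[(d)] The derivative of $U$ along $\Xi_k$ is $\prec\bar k^{-2}$. Moreover, with $M_k=2r_k^2\sup_{|t-c_k|\le r_k}|u''(t)|$, the permutation-invariant set
\[
\cG=\Big\{x:\ e^{2\max_kM_k}\sum_k4\bar kM_k\le\log^2d\Big\}
\]
has probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:estimates}.
\end{proof}

\begin{proposition}[Event rate]
\label{prop:rate}
For large $d$, $\Lambda\le Ca$ in Variant A and $\Lambda\le C(\varrho_d+\log^4d)$ in Variant B.
\end{proposition}

\begin{proof}
In the spacing mode, $\E|D|\le\E\|R\|+a$. In the shuffle mode, each $m_l$ integrates to one, so $\E|\dot U|\le C\beta\sum_k\bar k\cdot\bar k^{-2}\le C\log^4d$. Refreshments add at most $1+\beta$. In Variant A, $\log^4d\le Ca$.
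\end{proof}

\subsection{Mixing inside the chambers}

From now on $\tau$ is an independent exponential time with mean $T\ge1$, and $\cR f(y)=\E_yf(Y_\tau)$. The operator $\cR$ is a contraction on every $L^p(\mu)$. The next proof combines a Kipnis--Varadhan resolvent estimate \cite{kv} with a test function linear in the velocities, as in $L^2$ hypocoercivity \cite{dms,adnr}.

\begin{proposition}
\label{prop:chamber}
Let $f\in L^2(\pi)$ have mean zero on every chamber. For large $d$,
\[
\|\cR f\|_1\le CT^{-1/4}\|f\|_2\ \text{ in Variant A},\qquad
\|\cR f\|_1\le C\varrho_dT^{-1/4}\|f\|_2\ \text{ in Variant B}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: refreshment.} Let $\Pi$ be the conditional expectation given $x$. The generator on $L^2(\mu)$ is $\cL=\cL_0+\Pi-I$. Here $\cL_0$ generates the process without full refreshments, which preserves $\mu$, so $\cL_0$ is dissipative. If $\Pi r=0$, then $\tilde r=\cR r$ solves $\tilde r-T\cL\tilde r=r$, and
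\[
\|\tilde r\|_2^2+T\|(I-\Pi)\tilde r\|_2^2\le\langle\tilde r,r\rangle\le\|(I-\Pi)\tilde r\|_2\|r\|_2 .
\]
Thus $\cR(I-\Pi)$ has norm at most $1/(2\sqrt T)$ on $L^2$. Its norm on $L^1$ is at most $2$. By Riesz--Thorin interpolation, its norm on $L^{4/3}$ is at most $T^{-1/4}$.

Now let $\Theta$ be $C^1$ along the flow. Suppose that $\Theta$, $\dot\Theta$ and the absolute jumps of $\Theta$ weighted by their rates are integrable, and write $\cL\Theta$ for the extended generator. Dynkin's formula gives $T\cR\cL\Theta=\cR\Theta-\Theta$. If $\Pi\cL\Theta=f$, then $f=\cL\Theta-(I-\Pi)\cL\Theta$, and so
\begin{equation}
\label{eq:test}
\|\cR f\|_1\le\frac2T\|\Theta\|_1+T^{-1/4}\|\cL\Theta\|_{4/3}.
\end{equation}

\emph{Step 2: a divergence equation.} Each $\xi_k$ with $k\ne0$ has the log-concave density $e^{t-e^t}$. The variable $\xi_0$ is $\sqrt d$ times the logit of a $\mathrm{Beta}(d-n,n+1)$ variable, so it is log-concave with bounded variance. A log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance \cite{bobkov}. By tensorisation, $\xi$ has a density $e^{-\Psi}$, with $\Psi$ smooth and convex, whose Poincar\'e constant is bounded in $d$.

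The operator $\mathcal A=\Delta-\nabla\Psi\cdot\nabla$ is essentially self-adjoint on $C_c^\infty(\R^d)$ \cite[Section 3.2]{bgl}, and its kernel consists of the constants. So $\mathcal AC_c^\infty$ is dense among mean-zero functions in $L^2$. It therefore suffices to treat $f=\mathcal A\psi$, with one $\psi\in C_c^\infty$ for each chamber. The Poincar\'e inequality and Bochner's identity give
\[
\E\|\nabla\psi\|^2\le C\,\E f^2,\qquad
\E\|\nabla^2\psi\|_F^2=\E f^2-\E[\nabla\psi\cdot\nabla^2\Psi\,\nabla\psi]\le\E f^2 .
\]

Let $B=J\nabla_\xi\psi$, viewed as a compactly supported $C^1$ field in the variable $w$. For every test function $\tilde\psi$ we have $\E[B\cdot\nabla_w\tilde\psi]=\E[\nabla_\xi\psi\cdot\nabla_\xi\tilde\psi]$. Integrating by parts on both sides gives
\begin{equation}
\label{eq:div}
\dv B-\nabla V\cdot B=f.
\end{equation}
By the chain rule and Lemma~\ref{lem:estimates}(a),
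\begin{equation}
\label{eq:B}
\|B\|+\|\nabla_wB\|_F\le Z\big(\|\nabla\psi\|+\|\nabla^2\psi\|_F\big),\qquad Z\prec1.
\end{equation}
By H\"older's inequality, the left side of \eqref{eq:B}, multiplied by any variable $\prec c$, has $L^{4/3}$ norm at most $Cc\|f\|_2$.

\emph{Step 3: Variant A.} Let $\one_{\rm sp}$ be the indicator of the spacing mode, and set
\[
\Theta=2\,\one_{\rm sp}\,(v-qR/a)\cdot B.
\]
Reflections do not change $\Theta$, and $\Pi\Theta=0$. The integrability conditions of Step 1 hold because $B$ has compact support. Using $G+R=\nabla V$ and \eqref{eq:div},
\[
\cL\Theta=2\,\one_{\rm sp}\Big[f+\big(v\cdot\nabla B\,v-\dv B\big)-\frac qa\,v\cdot\nabla(R\cdot B)\Big]-\Theta .
\]
Given $x$, the second and third terms in the bracket are centred. Their conditional $L^2$ norms are at most $\sqrt2\|\nabla B\|_F$ and $(\|\nabla R\|_F\|B\|+\|R\|\|\nabla B\|_F)/a$. That of $\Theta$ is at most $2(1+\|R\|/a)\|B\|$. Hence $\Pi\cL\Theta=f$, and Lemma~\ref{lem:estimates}(b) gives $\|\Theta\|_{4/3}+\|\cL\Theta\|_{4/3}\le C\|f\|_2$. We conclude by \eqref{eq:test}.

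\emph{Step 4: Variant B.} Take $\Theta=2\,\one_{\rm sp}\,v\cdot B$. Then
\[
\cL\Theta=2\,\one_{\rm sp}\Big[f+\big(v\cdot\nabla B\,v-\dv B\big)+(\nabla V-G)\cdot B-\frac{2D_+^2}{\|R\|^2+1}\,R\cdot B\Big]-\Theta .
\]
Given $(x,\zeta)$, $D$ is centred Gaussian with variance $\|R\|^2+1$. So the fraction has mean one and is $\prec1$. The last two terms in the bracket therefore average to $(\nabla V-\nabla W)\cdot B$. This is linear in $\zeta-\nabla U(x)$, hence centred given $x$. Again $\Pi\cL\Theta=f$, and Lemma~\ref{lem:estimates}(c) gives $\|\Theta\|_{4/3}+\|\cL\Theta\|_{4/3}\le C\varrho_d\|f\|_2$.
\end{proof}

\subsection{Mixing between the chambers}

Call a period \emph{useful} if it is in the shuffle mode and its length lies in $[2/\beta,3/\beta]$.

\begin{lemma}
\label{lem:shuffle}
Let $d$ be large, and condition on the schedule. If a useful period starts at $x\in\cG$, then the law of its final position is at least $p_0=1/(20\log^2d)$ times the uniform law on the permutations of $x$.
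\end{lemma}

\begin{proof}
Fix $\omega$ and the initial angles, outside a null set, and measure time in units of $1/\beta$. With probability $1/10$, the period starts with $\vartheta\in[-1,0]$ and $\sigma=1$. The clock then enters $I=[0,e^{-\beta}]$ within one unit of time.

While the clock is in $I$, the position is a function $x(\vartheta)$, because a flip only retraces the path. Let $\Gamma(\vartheta)=U(x(\vartheta))-U(x)$. The sign flips at rate $(\sigma\Gamma')_+$. During a swap at rank $k$,
\[
|\partial_\eta U|=r_k\,|u'(c_k+r_k\eta)-u'(c_k-r_k\eta)|\le M_k,
\]
and $\eta$ has total variation at most $2$. Each completed swap restores the sorted configuration, and with it $U$ and all the $M_k$. Hence $|\Gamma|\le2\max_kM_k$ and $\int_I|\Gamma'|\le\sum_k4\bar kM_k$.

Define
\[
p_+(\vartheta)=1+\int_0^\vartheta(\Gamma')_+e^{\Gamma},\qquad p_-=p_+-e^{\Gamma}.
\]
For both signs, $\sigma p_\sigma'+(\sigma\Gamma')_+(p_{-\sigma}-p_\sigma)=0$. So $p_\sigma(\vartheta)$ is a bounded martingale until the clock leaves $I$. It starts at $p_+(0)=1$, and $p_-(0)=0$. The clock therefore leaves on the right with probability $1/p_+(e^{-\beta})\ge1/(1+\log^2d)$.

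From any state in $I$, the clock leaves without a flip, within time $e^{-\beta}$, with probability at least $e^{-\log^2d}$. So the mean exit time is at most $e^{\log^2d-\beta}$. By Markov's inequality, the clock leaves on the right within one unit of time with probability at least $1/(2\log^2d)$. In that case $\omega$ has been carried out, and the position stays still until the period ends. Averaging over $\omega$ concludes the proof.
\end{proof}

\begin{proposition}
\label{prop:labels}
Let $f$ be constant on each chamber, with $|f|\le1$ and $\E_\pi f=0$. Then $|\E[\one_A(X_0)f(X_\tau)]|\le2/T+o(1)$, uniformly in $A$, $f$ and $T\ge1$.
\end{proposition}

\begin{proof}
Let $N$ be the number of useful periods contained in $(0,\tau)$. The first full refreshment that selects the shuffle mode comes after $\tau$ with probability at most $2/T$. Otherwise, it is followed by periods that end at rate $\beta$, until a full refreshment or $\tau$ interrupts them at total rate at most $2$. With probability $1-o(1)$, at least $\log^{11/4}d$ of these periods are completed, and a fixed positive fraction of those are useful. Hence $\PP(N<\log^{5/2}d)\le2/T+o(1)$.

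Condition on the schedule and on $\tau$. By Lemma~\ref{lem:shuffle}, the transition over a useful period that starts in $\cG$ can be generated as follows. Toss a coin with success probability $p_0$. On success, permute the position uniformly, and otherwise use the residual kernel.

Each period starts with a position of law $\pi$. So more than half of the $N$ periods start outside $\cG$ with probability at most $2\pi(\cG^c)$. The probability of no success is thus at most $2\pi(\cG^c)+(1-p_0)^{N/2}$, which is $o(1)$ when $N\ge\log^{5/2}d$.

At the end of the first successful period, the position is exchangeable conditionally on $X_0$. All later transitions commute with relabelling. So on the event of a success, the chamber of $X_\tau$ is uniform given $X_0$, and this event contributes zero to the expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Given sets $A$ and $A'$, write $\one_{A'}-\pi(A')=f_1+f_2$, where $f_2$ is the conditional expectation given the chamber. Then $\|f_1\|_2\le1$ and $|f_2|\le1$. Apply Proposition~\ref{prop:chamber} to $f_1$ and Proposition~\ref{prop:labels} to $f_2$. In Variant A,
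\[
\alpha(X_0,X_\tau)\le CT^{-1/4}+2/T+o(1).
\]
This is at most $\varepsilon$ for a constant $T$ and large $d$. By Proposition~\ref{prop:rate}, $C_d\le\Lambda T\le Cd^{1/(4s+2)}$.

In Variant B, the first term is multiplied by $\varrho_d$, so we take $T=C'\varrho_d^4$ with $C'$ a large constant. This gives $C_d\le C\varrho_d^4(\varrho_d+\log^4d)$. The two values of $\varrho_d$ in Lemma~\ref{lem:estimates}(c) yield the two stated bounds. \qed

\section{Discussion}
\label{sec:discussion}

On smooth i.i.d.\ targets, a target-independent flow and invariance at all times do not force $\sqrt d$ events. For blind samplers, the optimal cost is the square root of the number of features of $\pi_1$ that a single position can just resolve, namely $d^{1/(2s+1)}$. The same inequality gives $\sqrt d$ when each coordinate has its own unknown mean. A general $\sqrt d$ lower bound must therefore use targets outside the classes of Theorem~\ref{th:upper}, or restrict the flow further.

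One natural restriction is computational. Our flows are target-independent, but the spacing flow is not given in closed form, and one permutation takes order $d^2$ swaps. Since i.i.d.\ targets are easy to sample by other means, we do not propose Algorithm~\ref{alg:main} for practical use. We do not know whether the same rates can be reached with flows that are cheap to evaluate. The optimal power of $\log d$ for local samplers is also open, as is the blind rate for marginals with fewer than two derivatives.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:invariance}}
\label{app:invariance}

Fix event times $t_1<\dots<t_l<t$. The map $y_0\mapsto y_t$ is then a bijection that preserves $\mathfrak m$. Since $\cH(y_t)-\cH(y_0)=\int_0^t(D_+-D_-)$ and $D\circ\iota=-D$, the density of the path satisfies
\[
e^{-\cH(y_0)}\,e^{-\int_0^tD_+}\prod_iD_+(y_{t_i^-})=e^{-\cH(y_t)}\,e^{-\int_0^tD_-}\prod_iD_-(y_{t_i}).
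\]
On the right, $e^{-\cH(y_t)}$ multiplies the path density of the process that starts from $y_t$, runs the flow backwards and applies $\iota$ at rate $D_-$. Integrating this density over the times and summing over $l$ gives at most one. So the law of $Y_t$, restricted to non-explosion, is at most $\mu$.

The mean number of events before $t$ is therefore at most $t\,\E_\mu D_+<\infty$, and there is no explosion. The law of $Y_t$ then has mass one, so it equals $\mu$. \qed

\subsection{Proof of Theorem~\ref{th:lower}(iii)}
\label{app:baire}

Consider the positive $C^s$ densities that agree with the standard Gaussian outside $[0,1]$, with the complete metric $\|\log(\nu/\nu')\|_{C^s}$. A small open ball $\mathcal B$ around the Gaussian lies in $\cU_s(\kappa)$.

Fix $N$, $\nu\in\mathcal B$ and a small $\delta$. For every large $d$, the proof of (ii) provides $\nu_\theta\in\mathcal B$, within $C(\nu)\delta$ of $\nu$, that satisfies \eqref{eq:spread} and $\E\|\dot{\hat\theta}\|\le12\Lambda^*<\infty$.

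Keep $d$ and $\hat\theta$ fixed, and move to a marginal close enough to $\nu_\theta$. The mean speed $\E\|\dot{\hat\theta}\|$ at most doubles. The quantity $\Lambda^*$ is a supremum of continuous functions of the marginal, so it decreases by at most a factor two. Condition \eqref{eq:spread} survives with $p$ replaced by $(p+\sqrt\varepsilon)/2$. Lemma~\ref{lem:spread} with $A=48$ gives $C_d\ge c(\nu,\delta)\,d^{1/(4s+2)}$ on a neighbourhood of $\nu_\theta$.

We may choose $d\ge N$ with $c_d\le c(\nu,\delta)$. So the marginals with $C_d\ge c_d\,d^{1/(4s+2)}$ for some $d\ge N$ contain a dense open subset of $\mathcal B$. By Baire's theorem, one marginal has this property for every $N$. \qed

\subsection{Proof of Lemma~\ref{lem:class}}
\label{app:class}

The class $\cU_s(\kappa)$ is stable under reflection, and $\chi$ is unchanged by translation. We may thus assume that $u$ is minimal at $0$. Then $\pi_1$ lies between two fixed Gaussian functions. Consequently $|\chi(1)|\le C$ and $F(0)\le1-c$, and $h=H(x)$ satisfies $h\le C(1+x^2)$. Recall that $e^\chi=(1-F)/\pi_1$ and $\chi'=u'e^\chi-1$.

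For $x\ge0$ and $r\ge0$, we have $u(x+r)-u(x)\ge(xr+r^2/2)/\kappa$. Hence $e^\chi\le C$, and
\[
|\chi'|=\int_0^\infty\big(u'(x+r)-u'(x)\big)e^{u(x)-u(x+r)}dr\le\frac C{1+x^2}\le\frac Ch .
\]
For $x\le0$, strong convexity gives $F/\pi_1\le\min(C,1/|u'|)$. Also $h\le CF\le C$. Hence $(1+|u'|)e^\chi\le C/F\le C/h$, and again $|\chi'|\le C/h$. In both cases,
\begin{equation}
\label{eq:mills}
(1+|u'|)\,e^\chi\le C(1+1/h).
\end{equation}

For $j\ge2$, $\chi^{(j)}$ is a linear combination of terms $u^{(i)}e^{i\chi}\prod_l\chi^{(j_l)}$ with $i\ge1$, $j_l\ge1$ and $i+\sum_lj_l=j$. By \eqref{eq:mills} and induction, $|\chi^{(j)}|\le C(1+1/h)^j$ for $j\le s$. \qed

\subsection{Proof of Lemma~\ref{lem:estimates}}
\label{app:estimates}

We treat the upper gaps, the lower ones being symmetric. We use the Marcinkiewicz--Zygmund inequality in the form $\|\sum_iZ_i\|_p\le C_p(\sum_i\|Z_i\|_p^2)^{1/2}$, for independent centred $Z_i$ and $p\ge2$. We also use that $\E E_i^{\,t}\le e^{C|t|}$ for $|t|\le1/2$.

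\paragraph{Basic bounds.} Let $1\le j\le k\le n+1$ and $\ell_k=1+\log(d/k)$. Grouping the indices dyadically shows that $\sum_k1/(k\ell_k^2)\le C$.

The mean of $h_{k+1}$ is at least $c\ell_k$. Hence $h_{k+1}/\E h_{k+1}=\sum_it_iE_i$, with $\sum_it_i=1$ and $0\le t_i\le C/(k\ell_k)\le C/\log d$. This sum is at least $\prod_iE_i^{t_i}$, whose moment of order $-p$ is at most $e^{Cp}$ for large $d$. So $1/h_{k+1}\prec1/\ell_k$, and
\begin{equation}
\label{eq:E1}
\sup_{h\ge h_{k+1}}|\chi'(h)|\prec\frac1{\ell_k},\qquad\sup_{h\ge h_{n+2}}|\chi^{(i)}(h)|\prec1\quad(1\le i\le s).
\end{equation}
Since $|\chi'|\le L/h$ and $h_j-h_{k+1}\prec1+\log(k/j)$,
\begin{equation}
\label{eq:E2}
\sup_{h,h'\in[h_{k+1},h_j]}e^{\chi(h)-\chi(h')}\le\Big(\frac{h_j}{h_{k+1}}\Big)^L\prec(k/j)^{1/4}.
\end{equation}
From $e^{|\chi(h)|}\le e^L\max(h,1/h)^L$ we also get
\begin{equation}
\label{eq:E3}
e^{|\chi(h_{n+1})|}\prec1,\qquad\sup_{h\in[h_{n+2},h_1]}e^{|\chi(h)|}\prec\log^Ld .
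\end{equation}

Since $(H^{-1})'=e^\chi$, we have
\[
g_k=\frac{E_k}ke^{A_k},\qquad A_k=\log\int_0^1e^{\chi(h_{k+1}+tE_k/k)}dt,
\]
and $w_k=\xi_k+A_k$ for $k\le n$. The number $A_k$ is a value of $\chi$ on $[h_{k+1},h_k]$. Uniformly for $h$ in this interval, \eqref{eq:E1} and \eqref{eq:E2} give
\begin{equation}
\label{eq:E4}
A_k-\chi(h)\prec1/k,\qquad e^{A_k-\chi(h)}-1\prec1/k.
\end{equation}
Uniformly for $h\in[h_{j+1},h_j]$, \eqref{eq:E2} and \eqref{eq:E3} give
\begin{equation}
\label{eq:E5}
g_ke^{-\chi(h)}\prec k^{-1}(k/j)^{1/4},\qquad e^{-\chi(h)}\prec(d/j)^{1/4}.
\end{equation}
Finally, $\|\nabla_wx_{[j]}\|^2=d^{-1}+\sum_{k=j}^ng_k^2$, so \eqref{eq:E5} implies
\begin{equation}
\label{eq:E6}
e^{-\chi(h_j)}\|\nabla_wx_{[j]}\|\prec j^{-1/2}.
\end{equation}

\paragraph{Part (a).} We have $h_{n+1}=\log(1+e^{\xi_0/\sqrt d})$. So $w_0$ depends only on $\xi_0$, with derivative $e^{\chi(h_{n+1})}(1-e^{-h_{n+1}})$. By \eqref{eq:E1} and \eqref{eq:E3}, this derivative, its inverse and its own derivative are $\prec1$.

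For $j\ge1$, the argument of $\chi$ in $A_j$ is a sum of functions of the single coordinates $\xi_0,\xi_j,\dots,\xi_n$. Its gradient and its diagonal Hessian are bounded entrywise by the vector $\mathbf e=(d^{-1/2},E_j/j,\dots,E_n/n)$, and $\|\mathbf e\|\prec j^{-1/2}$. With suprema over $h\ge h_{j+1}$,
\begin{align*}
\|\nabla_\xi A_j\|&\le\|\mathbf e\|\sup|\chi'|\prec j^{-1/2}\ell_j^{-1},\\
\|\nabla_\xi^2A_j\|_F&\le\|\mathbf e\|\sup|\chi'|+\|\mathbf e\|^2\big(\sup|\chi''|+\sup\chi'^2\big)\prec j^{-1/2}\ell_j^{-1}+j^{-1}.
\end{align*}
The squares of these bounds have a bounded sum. Hence $\|J-I\|_F\prec1$ and $\|\nabla_\xi J\|_F\prec1$.

For the inverse, differentiate $\xi_j=\log\big(j\,(H(x_{[j]})-H(x_{[j+1]}))\big)$. By \eqref{eq:E4}, $\partial\xi_j/\partial w_j-1=e^{A_j-\chi(h_j)}-1\prec1/j$. For $k>j$, a change of $w_k$ translates both particles at speed $g_k$. By the mean value theorem, for some $h\in[h_{j+1},h_j]$,
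\[
\frac{\partial\xi_j}{\partial w_k}=g_k\frac{e^{-\chi(h_j)}-e^{-\chi(h_{j+1})}}{h_j-h_{j+1}}=-g_k\chi'(h)e^{-\chi(h)}\prec\frac{(k/j)^{1/4}}{k\ell_k}.
\]
In the same way, $\partial\xi_j/\partial w_0\prec d^{-1/2}(d/j)^{1/4}$. The other entries of row $j$ vanish. Since $\sum_{j\le k}(k/j)^{1/2}\le2k$, we obtain $\|J^{-1}-I\|_F\prec1$.

\paragraph{The true force.} Given $h_{k+1}=h$, the values $h_1-h,\dots,h_k-h$ are the order statistics of $k$ standard exponentials. By \eqref{eq:uchi}, $e^{\chi(h)}P_k$ is then the average of $k$ independent copies of
\[
(1+\chi'(h+E))\,e^{\chi(h)-\chi(h+E)},\qquad E\ \text{standard exponential}.
\]
This variable has mean $-\int_0^\infty\frac d{dt}e^{-t+\chi(h)-\chi(h+t)}dt=1$, and it is bounded by $(1+L/h)(1+E/h)^L$. We apply the Marcinkiewicz--Zygmund inequality conditionally, and use $1/h_{k+1}\prec1$ and \eqref{eq:E4}. This gives
\begin{equation}
\label{eq:P}
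e^{w_k}P_k-E_k\prec k^{-1/2}.
\end{equation}
The variables $u'(x_i)$ are i.i.d.\ and centred. Their moments are bounded, by \eqref{eq:uchi} above the median of $\pi_1$ and by its mirror image below. Hence $\partial_0V\prec1$.

\paragraph{Part (b).} Let $\delta_k=k^{-s/(2s+1)}$, so that $\sum_k\delta_k^2\le Ca^2$. For $k\ge k_0$, row $k$ of $K$ is supported in $[k/2,k)$ and sums to one. It satisfies $|K_{kj}|\le2^s/b_k$ and $\sum_j|K_{kj}|\le2^s$, so $\sum_jK_{kj}^2\le4^s\delta_k^2$. Write
\[
z_k=e^{w_k}\hat P_k=E_ke^{\Delta_k},\qquad\Delta_k=\big(A_k-(KA)_k\big)-\sum_jK_{kj}(\xi_j+\gamma).
\]
The $\xi_j+\gamma$ are i.i.d.\ and centred, so the last sum is $\prec\delta_k$.

For the bias, let $\bar\chi(r)=\chi(h_{k+1}+\log(k/r))$. For $k/2\le j\le k$, we have $h_{j+1}-h_{k+1}-\log(k/j)\prec k^{-1/2}$. By \eqref{eq:E1} and \eqref{eq:E4}, $A_j-\bar\chi(j)\prec k^{-1/2}$. Now $\bar\chi(k)-(K\bar\chi)_k$ is an average of $s$-th finite differences of $\bar\chi$, with steps at most $b_k$. By \eqref{eq:E1}, $\sup_{[k/2,k]}|\bar\chi^{(s)}|\prec k^{-s}$. Therefore
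\[
A_k-(KA)_k\prec(b_k/k)^s+k^{-1/2},\qquad\text{and so}\qquad\Delta_k\prec\delta_k .
\]

We next pass to the exponential. By \eqref{eq:E2}, $e^{|A_k-(KA)_k|}\prec1$. For a given $p$, the variables $\exp(\pm p\sum_jK_{kj}\xi_j)$ have bounded expectation once $2^sp/b_k\le1/2$. So for every $p$ there is $k_p$ such that $\|z_k-E_k\|_p\le C_p\delta_k$ for $k\ge k_p$.

Put $G'_k=z_k\big(1-\tanh^2(z_k/k)\big)$, with $z_k=0$ and $K_{kj}=0$ for $k<k_0$. Both $G_k+1$ and $G'_k$ are within $z_k^2/k$ of $z_k$. Both are also bounded by $k$, which handles the boundedly many small indices for each $p$. With \eqref{eq:force} and \eqref{eq:P}, we get for all $1\le k\le n$
\[
R_k\prec\delta_k,\qquad e^{w_k}P_k-G'_k\prec\delta_k,\qquad G'_k\prec1 .
\]
Since $R_0=\partial_0V\prec1$, this proves $\|R\|\prec a$.

Differentiating $R=\nabla V-G$ gives
\[
\nabla R=\operatorname{diag}\big(e^{w_k}P_k-G'_k\big)+\operatorname{diag}(G'_k)\,K+\sum_iu''(x_i)\,\nabla_wx_i\,\nabla_wx_i^{\top},
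\]
where the first two matrices vanish on the coordinate $w_0$. Their Frobenius norms are $\prec a$. By \eqref{eq:uchi}, \eqref{eq:E1} and \eqref{eq:E6}, that of the third is $\prec\sum_j1/j\le C\log d\le Ca$.

\paragraph{Part (c).} Let $b=\log^Ld$ in general, and $b=1$ on $\cU_2(\kappa)$. In both cases,
\[
e^{w_k}\prec b,\qquad|u''(x_{[j]})|\,\|\nabla_wx_{[j]}\|\prec b\,j^{-1/2}.
\]
In general this follows from \eqref{eq:uchi}, \eqref{eq:E1}, \eqref{eq:E3} and \eqref{eq:E6}. On $\cU_2(\kappa)$ it follows from \eqref{eq:mills}, \eqref{eq:E6} and $|u''|\le\kappa$.

The vector $\tilde\zeta=\zeta-\nabla U(x)$ is standard Gaussian and independent of $x$. Hence $\hat P_k-P_k\prec k^{-1/2}$, and $z_k=e^{w_k}\hat P_k\prec b$ by \eqref{eq:P}. Since $|G_k+1-z_k|\le z_k^2/k$, we get $\partial_kV-G_k\prec b^2k^{-1/2}$. Thus $\|\nabla V-G\|\prec b^2\sqrt{\log d}=\varrho_d$.

Finally, $\nabla W-\nabla V=-\sum_i\tilde\zeta_i\,u''(x_i)\nabla_wx_i$. Given $x$, this is a centred Gaussian vector whose second moment is $\prec b^2\log d$. So $\|R\|\prec\varrho_d$.

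\paragraph{Part (d).} By symmetry we may take $k\le n$, so that $\bar k=k$. We have $r_k\le g_k+g_{k+1}$. The derivative of $U$ along $\Xi_k$ is at most
\[
C\,r_k\,g_k\sup_{[x_{[k+1]},x_{[k]}]}|u''|\prec k^{-2},
\]
by \eqref{eq:uchi}, \eqref{eq:E1} and \eqref{eq:E2}. For $k\ge2$, the interval $[c_k-r_k,c_k+r_k]$ lies in $[x_{[k+2]},x_{[k-1]}]$, and the same bounds give $M_k\prec k^{-2}$.

For $k=1$, the interval extends to $x_{[1]}+g_2$. On $[h_1,2h_1]$, $e^\chi$ varies by a factor of at most $2^L$. Hence $H^{-1}(2h_1)-x_{[1]}\ge2^{-L}h_1e^{\chi(h_1)}$. Since $g_2e^{-\chi(h_1)}/h_1\prec1/\log d$, the event $\{H(x_{[1]}+g_2)\le2h_1\}$ has probability $1-o(1)$. Restricted to this event, $M_1\prec1$.

On this event and its mirror image, $\max_kM_k\le\sum_kM_k\prec1$ and $\sum_k\bar kM_k\prec\log d$. By Markov's inequality, with probability $1-o(1)$ we have $\max_kM_k\le\frac14\log\log d$ and $\sum_k4\bar kM_k\le\log^{3/2}d$. These two bounds imply $x\in\cG$. \qed

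\subsection{The distance criterion}
\label{app:distance}

We justify the claim on upper bounds in Remark~\ref{rem:distance}. Fix $\pi_1\in\cF_s(L)$, which has moments of all orders, and let $\varsigma^2$ be its variance. We show that, for large $d$, both variants are ergodic and admit times $t_1<t_2<\cdots$ such that
\begin{equation}
\label{eq:distance}
\frac1K\sum_{k<K}\|X_{t_{k+1}}-X_{t_k}\|\longrightarrow\E_{\pi\otimes\pi}\|X-X'\|\quad\text{a.s.},
\end{equation}
with at most $\Lambda$ events per sample in the long run. Condition \eqref{eq:distance} is the criterion of \cite{chevallier}, and Proposition~\ref{prop:rate} bounds $\Lambda$.

Let $f$ be the indicator of an invariant set. Then $\cL f=0$, and the dissipativity of $\cL_0$ gives $f=\Pi f$. Letting $T\to\infty$ in Proposition~\ref{prop:chamber} shows that $f$ is orthogonal to every function with mean zero on each chamber. So $f$ is constant on each chamber, and Lemma~\ref{lem:shuffle} forces it to be constant. This proves ergodicity.

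Let $\Sigma(x)=\sum_i(x_i-\bar x)^2$, where $\bar x$ is the mean of the coordinates. Take as sampling times the ends of the useful periods in which the coin of Proposition~\ref{prop:labels} succeeds and $\Sigma\ge\varsigma^2d^2/(d-1)$. By the central limit theorem, the condition on $\Sigma$ has probability tending to $1/2$. These times therefore have intensity at least $c\beta p_0$, which exceeds $1$ for large $d$.

Condition on the previous sample $x$ and on the position $x'$ at the start of the period. The new sample is a uniform permutation of $x'$. Its squared distance $Z$ to $x$ satisfies
\[
\E Z\ge\Sigma(x)+\Sigma(x'),\qquad\operatorname{Var}Z=\frac{4\Sigma(x)\Sigma(x')}{d-1}\le\frac{(\E Z)^2}{d-1}.
\]
By H\"older's inequality,
\[
\E\sqrt Z\ge\frac{(\E Z)^{3/2}}{(\E Z^2)^{1/2}}\ge\sqrt{\frac{d-1}d\,\E Z}\ge\varsigma\sqrt{2d}\ge\E_{\pi\otimes\pi}\|X-X'\|.
\]
By the ergodic theorem, the average in \eqref{eq:distance} converges to a finite limit that is at least the required one. Since the path is continuous, we can lower the limit to exactly that value by inserting extra times just after existing ones, at a suitable frequency. This only reduces the number of events per sample. \qed

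\end{document}
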